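# A Simpler Proof of the Tighter Informed Bounds for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for partially observable Markov decision processes (POMDPs) certify their policies with upper bounds on the optimal value. Krale, Koops, Junges, Simão and Jansen introduced three such bounds and proved that each is sound and at least as tight as the *fast informed bound*. Their proof combines two convexity theorems, a comparison lemma for fixed points, and several operator inequalities. We replace these ingredients with a single estimate. Let $\delta$ be the supremum of the amounts by which one value function at a belief exceeds the average of another over a decomposition of that belief. One Bellman step gives $\delta\le\gamma\delta$, where $\gamma<1$ is the discount factor. All soundness and tightness claims follow, and so do both convexity theorems.

## 1 Introduction

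In a partially observable Markov decision process (POMDP), an agent must act on indirect evidence about the state of its environment. Exact optimal values are usually out of reach, so solvers such as SARSOP [9] maintain lower and upper bounds on them. The usual initial upper bound is the *fast informed bound* (FIB) of Hauskrecht [6].

Krale et al. [8] improve on FIB with the *tighter informed bound* (TIB) and its *optimized* and *entropy-based* variants (OTIB and ETIB). Their main theoretical result is that these bounds are well defined and satisfy

$$Q_{\rm POMDP}\;\le\;Q_{\rm OTIB}\;\le\;Q_{\rm TIB},\,Q_{\rm ETIB}\;\le\;Q_{\rm FIB}$$

at every belief and action.

The obstacle to proving this chain is that the five Bellman operators evaluate their argument at different beliefs. The established way around it is to first show that suitable value functions are convex, and then move between beliefs with Jensen's inequality.

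We instead compare values at different beliefs from the start. We prove that the smaller function at a belief is at most the *average* of the larger one over any decomposition of that belief. This stronger statement is easier to prove, because a Bellman step turns one decomposition into another.

**Contributions.** We give **one short argument for the entire chain**, with no additional assumptions. It needs no convexity theorem, no induction on the horizon and no reasoning about policies. The only quoted result is Banach's fixed point theorem, which is used to define the five functions.

## 2 Problem Setting

We use the setting of [8], written in matrix form. The set of probability distributions on a finite set $Z$ is $\Delta(Z)$.

**POMDPs.** A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$. It also has transition probabilities $T(s'\mid s,a)$, observation probabilities $O(o\mid a,s')$, rewards $R(s,a)\in\mathbb R$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0\in\Delta(\mathcal S)$. Beliefs are row vectors, and $R(b,a)=\sum_s b(s)R(s,a)$.

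**Probabilities.** Let $P_{a,o}$ be the matrix with entries $P_{a,o}(s,s')=T(s'\mid s,a)\,O(o\mid a,s')$. For $x\in\mathbb R_{\ge0}^{\mathcal S}$, put $|x|=\sum_s x(s)$. Then $\Pr(s',o\mid b,a)=(bP_{a,o})(s')$ and $\Pr(o\mid b,a)=|bP_{a,o}|$. In particular,

$$\sum_{o}|bP_{a,o}|=1. \tag{1}$$

**Beliefs.** The *unit belief* $e_s$ gives probability 1 to $s$, and $\Pr(o\mid s,a)=|e_sP_{a,o}|$. When $bP_{a,o}\ne0$, the posterior is $\mathfrak b_{b,a,o}=bP_{a,o}/|bP_{a,o}|$. The posteriors $\mathfrak b_{s,a,o}=\mathfrak b_{e_s,a,o}$ are the *one-step beliefs*. Together with $b_0$, they form the finite set $\mathcal B_1$. Terms of probability zero are omitted from all sums.

**$Q$-values.** A $Q$-function is a map $Q\colon\Delta(\mathcal S)\times\mathcal A\to\mathbb R$. Inequalities between $Q$-functions are pointwise. The optimal $Q$-function $Q_{\rm POMDP}$ is the bounded fixed point of

$$H_{\rm POMDP}Q(b,a)=R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}Q(\mathfrak b_{b,a,o},a').$$

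**Problem statement.** *Derive the soundness and tightness of TIB, OTIB and ETIB directly from their Bellman equations.*

## 3 Prior Methods

This section recalls the bounds, the theorem about them and its earlier proof. We borrow a running example from [8].

**Example 3.1 (Guessing).** There are two nonterminal states and a single observation, and $b_0=(\frac12,\frac12)$. The agent may guess the state, which ends the episode. It may also wait, which swaps the state with probability $0.2$.

### 3.1 The Informed Bounds

We extend the weight functions of [8] to vectors that need not sum to 1.

**Definition 3.2.** A *weight function for* $x\in\mathbb R_{\ge0}^{\mathcal S}$ is a finitely supported map $w\colon\Delta(\mathcal S)\to\mathbb R_{\ge0}$ with $\sum_c w(c)\,c=x$. For a $Q$-function $Q$, we write

$$\widetilde Q(w,a)=\sum_c w(c)\,Q(c,a).$$

Summing coordinates gives $\sum_c w(c)=|x|$. Both $x$ and $\widetilde Q(w,a)$ depend linearly on $w$.

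Let $\mathcal W_{b,a,o}$ be the set of weight functions for $\mathfrak b_{b,a,o}$ that are supported on $\mathcal B_1$. (In [8], repeated one-step beliefs are listed separately. Merging their weights does not change $\widetilde Q$.) Fix $\hat w_{b,a,o}\in\mathcal W_{b,a,o}$ to maximize the weighted entropy of the beliefs in its support, with ties broken arbitrarily.

**Definition 3.3 ([6, 8]).** For $X\in\{\rm FIB,TIB,OTIB,ETIB\}$, let

$$H_XQ(b,a)=R(b,a)+\gamma\sum_o\max_{a'}F_X,$$

where

$$\begin{aligned}
F_{\rm FIB}&=\textstyle\sum_{s'}\Pr(s',o\mid b,a)\,Q(e_{s'},a'),\\
F_{\rm TIB}&=\textstyle\sum_{s}b(s)\Pr(o\mid s,a)\,Q(\mathfrak b_{s,a,o},a'),\\
F_{\rm OTIB}&=\Pr(o\mid b,a)\,\textstyle\min_{w\in\mathcal W_{b,a,o}}\widetilde Q(w,a'),\\
F_{\rm ETIB}&=\Pr(o\mid b,a)\,\widetilde Q(\hat w_{b,a,o},a').
\end{aligned}$$

### 3.2 Their Known Properties

The following statement collects Theorems 4.2, 4.4 and 4.6 of [8]. It also includes the fixed point results and the inequality $Q_{\rm OTIB}\le Q_{\rm ETIB}$ from their Appendix B.

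**Theorem 3.4 (Krale et al.).** *Each operator $H_X$ of Definition 3.3 has a unique fixed point $Q_X$. For $X\in\{\rm TIB,OTIB,ETIB\}$:*

1. ***Soundness:*** $Q_{\rm POMDP}\le Q_X$;
2. ***Tightness:*** $Q_{\rm OTIB}\le Q_X\le Q_{\rm FIB}$.

Some steps of the proof in [8] are repeated for each bound and are easily merged. Even then, four ingredients remain after the fixed points have been constructed:

- convexity of $Q_{\rm POMDP}$, quoted from Sondik [14];
- convexity of $Q_{\rm FIB}$;
- inequalities between the operators, with separate uses of Jensen's inequality at the two ends of the chain;
- a lemma, proved by induction and a limit, that transfers these inequalities to fixed points.

One estimate will take the place of all four.

## 4 Comparing the Bounds Directly

We first write the five operators in one form, and then state a stronger version of Theorem 3.4.

### 4.1 A Common Form

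Every $x\in\mathbb R_{\ge0}^{\mathcal S}$ has two extreme weight functions. The *coarsest*, $[x]$, puts weight $|x|$ on the belief $x/|x|$, with $[0]=0$. The *finest*, $\langle x\rangle$, puts weight $x(s)$ on each unit belief $e_s$. The map $x\mapsto\langle x\rangle$ is linear.

Absorbing the factor $\Pr(o\mid b,a)$ into the weights, all five operators read

$$H_XQ(b,a)=R(b,a)+\gamma\sum_o\ \max_{a'}\ \min_{u\in U^X_{b,a,o}}\widetilde Q(u,a'). \tag{2}$$

Here $U^X_{b,a,o}$ is the following set of weight functions for $x=bP_{a,o}$.

| $X$ | Members of $U^X_{b,a,o}$ |
|---|---|
| POMDP | $[x]$ |
| FIB | $\langle x\rangle$ |
| TIB | $\sum_s b(s)\,[e_sP_{a,o}]$ |
| ETIB | $\lvert x\rvert\,\hat w_{b,a,o}$ |
| OTIB | all weight functions for $x$ supported on $\mathcal B_1$ |

If $x=0$, every set is $\{0\}$. The TIB entry is a weight function for $\sum_s b(s)e_sP_{a,o}=x$ and is supported on $\mathcal B_1$. The OTIB set is therefore a nonempty compact polytope, so the minimum in (2) is attained and $\hat w_{b,a,o}$ exists whenever $x\neq0$.

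### 4.2 Soundness and Tightness

**Theorem 4.1.** *Let $X$ and $Y$ be any of the five labels above, and suppose that one of these cases applies:*

1. ***Soundness:*** $X={\rm POMDP}$;
2. ***Tightness against FIB:*** $Y={\rm FIB}$;
3. ***Tightness of OTIB:*** $X={\rm OTIB}$ *and* $Y\in\{\rm TIB,OTIB,ETIB\}$.

*Then, for every belief $b$, action $a$ and weight function $w$ for $b$,*

$$Q_X(b,a)\le\widetilde Q_Y(w,a).$$

Taking $w=[b]$ gives $Q_X\le Q_Y$, and hence every inequality in Theorem 3.4.

Appendix A contains the complete proof. The idea is to let every belief in the support of $w$ copy the next actions that $X$ selects at $b$. The weights that $Y$ uses at these beliefs add up to a decomposition of $bP_{a,o}$. In each of the three cases, $X$ can use a decomposition that is at least as coarse. The immediate rewards cancel, leaving an average of differences of the original kind, multiplied by $\gamma$.

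**Running example.** When the agent waits at $b_0$, the operators for POMDP, TIB and FIB use the weights

$$[(0.5,0.5)],\qquad \tfrac12[(0.8,0.2)]+\tfrac12[(0.2,0.8)],\qquad \tfrac12[(1,0)]+\tfrac12[(0,1)].$$

The supports are disjoint, so a pointwise inequality between two $Q$-functions does not compare these backups. However, each weight function arises by decomposing the beliefs in the one before it. This is the relation that Theorem 4.1 controls.

**Further consequences.** For $X=Y\in\{\rm POMDP,FIB,OTIB\}$, Theorem 4.1 says that $Q_X(\cdot,a)$ is convex. Both convexity theorems used in the earlier proof are thus special cases. Moreover, the proofs of cases 1 and 2 use only the form (2) of the unrestricted operator. Any other point set or rule for choosing valid weights therefore also gives a bound between $Q_{\rm POMDP}$ and $Q_{\rm FIB}$.

## 5 Related Work

TIB, OTIB, ETIB and Theorem 3.4 are due to Krale et al. [8], whose proof is the only earlier one of the full statement that we know. It follows the classical route from convexity of the optimal value [13, 14] to interpolation bounds [6, 11]. Related bounds use windows of recent actions and observations [15], augmented POMDPs [12], belief aggregation [10] or pairwise comparisons of hidden types [5].

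The closest argument to ours is that of Yu and Bertsekas [16, Proposition 1]. They derive a one-step inequality for the optimal cost by considering extra information about which component of a mixture produced the initial state. They also observe that this yields concavity of the cost without induction. Copying actions, as we do, is the algebraic form of their idea that extra information can be ignored. Their proposition is proved through optimal policies and concerns the optimal value alone. We compare two different fixed points using only their equations, which also covers tightness and the minimization in OTIB.

Several other devices in the proof are borrowed. For $X=Y$, the difference whose supremum we take is a many-point version of the concavity function that Korevaar [7] uses for partial differential equations. Refinement of weight functions is the order underlying Blackwell's comparison of experiments [3]. Matching actions in one direction and weights in the other follows the pattern of alternating simulation [1]. Finally, Lemma A.1 is the standard contraction argument of Blackwell [4].

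## 6 Conclusion

The ordering of the informed bounds follows from one inequality, $\delta\le\gamma\delta$, once a belief is compared with all of its decompositions. Its three cases reflect three simple facts: the exact operator uses the coarsest weights, FIB uses the finest, and OTIB may use any weights on $\mathcal B_1$. The same test, exhibiting a coarser admissible decomposition, may help to order future bounds.

## A Proofs

Two elementary lemmas come first, followed by the main argument.

### A.1 Auxiliary Lemmas

**Fixed points.** Banach's theorem [2] states that a contraction of a nonempty complete metric space has exactly one fixed point. We apply it to the bounded $Q$-functions, which are complete in the supremum norm.

**Lemma A.1.** *Each of the five operators $H_X$ has exactly one bounded fixed point $Q_X$. For $X\ne{\rm POMDP}$, it has no other fixed point.*

*Proof.* Suppose $Q\le Q'+\varepsilon$ for a constant $\varepsilon$. Then $\widetilde Q(u,a')\le\widetilde{Q'}(u,a')+\varepsilon|bP_{a,o}|$ for every $u\in U^X_{b,a,o}$, so (1) and (2) give $H_XQ\le H_XQ'+\gamma\varepsilon$. By symmetry, $\|H_XQ-H_XQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$. Since $H_X0=R$ is bounded, $H_X$ maps bounded functions to bounded functions, and Banach's theorem applies.

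For $X\ne{\rm POMDP}$, the function $H_XQ$ depends on only finitely many values of $Q$. It is thus bounded for every $Q$, and so is every fixed point. ∎

**Refinement.** We say that $v$ *refines* $u$ if $v=\sum_c u(c)\,z_c$, where $c$ ranges over the support of $u$ and each $z_c$ is a weight function for $c$.

**Lemma A.2.** *Let $u$ be a weight function for $x$. Then (i) $u$ refines $[x]$, (ii) $\langle x\rangle$ refines $u$, and (iii) $u$ refines itself.*

*Proof.* If $x=0$, all these weight functions are zero and the claims hold. Otherwise, take $z_{x/|x|}=u/|x|$ for (i), $z_c=\langle c\rangle$ for (ii), and $z_c=[c]$ for (iii). ∎

### A.2 Soundness and Tightness

*Proof of Theorem 4.1.* Let

$$\delta=\sup\big\{Q_X(b,a)-\widetilde Q_Y(w,a)\ :\ b\in\Delta(\mathcal S),\ a\in\mathcal A,\ w\text{ a weight function for }b\big\}.$$

This is finite, because $Q_X$ and $Q_Y$ are bounded and $w$ has total weight 1. We must show that $\delta\le0$. Whenever $v$ refines $u$, the definition of $\delta$ gives, for every action $a'$,

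$$\widetilde Q_X(u,a')-\widetilde Q_Y(v,a')=\sum_c u(c)\big(Q_X(c,a')-\widetilde Q_Y(z_c,a')\big)\le\delta\sum_c u(c). \tag{3}$$

Fix $b$, $a$ and a weight function $w$ for $b$. For each observation $o$, let $a_o$ attain the maximum in the expression (2) for $H_XQ_X(b,a)$. For each $c$ in the support of $w$, let $v_{c,o}$ minimize $\widetilde Q_Y(\cdot,a_o)$ over $U^Y_{c,a,o}$. Then

$$v_o=\sum_c w(c)\,v_{c,o}$$

is a weight function for $\sum_c w(c)\,cP_{a,o}=bP_{a,o}$.

By the three parts of Lemma A.2, $v_o$ refines some $u_o\in U^X_{b,a,o}$:

1. If $X={\rm POMDP}$, take $u_o=[bP_{a,o}]$.
2. If $Y={\rm FIB}$, then $v_o=\sum_c w(c)\langle cP_{a,o}\rangle=\langle bP_{a,o}\rangle$, so any $u_o\in U^X_{b,a,o}$ will do.
3. If $X={\rm OTIB}$ and $Y\in\{\rm TIB,OTIB,ETIB\}$, then $v_o$ is supported on $\mathcal B_1$, so take $u_o=v_o$.

The fixed point equations now give

$$\begin{aligned}
Q_X(b,a)&\le R(b,a)+\gamma\sum_o\widetilde Q_X(u_o,a_o),\\
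\widetilde Q_Y(w,a)&\ge R(b,a)+\gamma\sum_o\widetilde Q_Y(v_o,a_o).
\end{aligned}$$

The first line holds because $a_o$ attains the maximum in (2) and $u_o$ is feasible for the minimum. For the second, using $a_o$ in place of the maximizing action gives $Q_Y(c,a)\ge R(c,a)+\gamma\sum_o\widetilde Q_Y(v_{c,o},a_o)$. Average this with the weights $w(c)$, using $\sum_c w(c)R(c,a)=R(b,a)$.

Subtracting the two lines and applying (3) and (1), we obtain

$$Q_X(b,a)-\widetilde Q_Y(w,a)\le\gamma\sum_o\delta\,|bP_{a,o}|=\gamma\delta.$$

Taking the supremum gives $\delta\le\gamma\delta$. Since $\delta$ is finite and $\gamma<1$, it follows that $\delta\le0$. ∎

*Proof of Theorem 3.4.* Lemma A.1 gives existence and uniqueness. Theorem 4.1 with $w=[b]$ gives soundness in case 1 and the two tightness inequalities in cases 2 and 3. ∎
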